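\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thecorollary}{\arabic{section}.\arabic{corollary}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{An Elementary Proof of a Pricing Theorem for Smart Grid
based on Guaranteed Bills}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng, Chen, Wu and Mu found an explicit electricity price under which
flexible users have a strict and unique Nash equilibrium that keeps
controllable generation constant. Their theorem assumes that the
flexible load needed for this is positive in every time slot, and that
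its proportional shares respect the users' consumption limits. This
paper gives a short proof of the full theorem under the same
assumptions. First, a user who consumes its proportional share pays a
fixed bill, whatever the others do. Also, the total of all bills is the
sum of these fixed bills plus a sum of squares. These two identities and
one midpoint comparison complete the proof, with no derivative, matrix,
potential function or fixed point theorem. Under the corresponding
positivity and capacity conditions, the same argument gives the authors'
results on fully renewable supply and on prediction errors.
\end{abstract}

\begin{IEEEkeywords}
Stackelberg game, Nash equilibrium, pricing formula, smart grid,
demand response
\end{IEEEkeywords}

\section{Introduction}\label{sec1}

Demand response allows a smart grid to move flexible consumption to the
hours in which wind and solar power are abundant. When the price in each
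hour depends on the total load, every user's bill depends on the choices
of the others, so the users play a game \cite{mohsenian}. The utility
company fixes the price rule before they move, which leads to a
Stackelberg game \cite{maharjan}.

For one such game, Cheng et al.\ \cite[Theorem 3.1]{cheng} obtained an
optimal price in closed form, under a positivity and capacity condition
recalled in \eqref{cond} below. Their proof eliminates one coordinate of
each strategy and solves the first-order equations of a relaxed game by
the Sherman--Morrison formula. It then obtains uniqueness in the
original game from Rosen's theorem \cite{rosen}, after checking that a
block Jacobian is positive definite.

The users' game is a splittable routing game on parallel links, and
several other ways to prove uniqueness are known. Orda et al.\
\cite{orda} compared the optimality conditions of two equilibria.
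Jacquot et al.\ \cite{jacquot2} extended this method to bounded
consumption, and Harks \cite{harks} recently treated polymatroid
strategy sets. Chen et al.\ \cite{chen} used a strictly monotone
variational inequality. For affine prices, Jacquot et al.\
\cite{jacquot1} used a strictly convex potential in the sense of
\cite{monderer}; this gives the shortest earlier route to the theorem
that we know. These methods cover many more games than the one studied
here. All of them pass through first-order conditions, and the
equilibrium must still be identified in a separate step.

Our proof compares bills directly, and it draws on two older ideas. The
first is proportional splitting. It appears in the work of Altman et
al.\ \cite{altman} on efficient equilibria for polynomial link costs,
and Blocq and Orda \cite{blocq} showed that the proportional allocation
of the optimal routing cost lies in the core. The second is the
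reasoning behind inessential games \cite{moulin}: if the payoffs that
the players can secure on their own cannot be jointly improved, then the
securing strategies form an equilibrium. Adamik and Sering \cite{adamik}
used a guaranteed proportional share in a related way for flows over
time. What we add is the observation that the price of \cite{cheng} has
this structure in an exact form. The contributions are the following.

\begin{itemize}
\item We prove both parts of \cite[Theorem 3.1]{cheng} under its
original condition \eqref{cond}. Existence, strictness and uniqueness
all come from the same two identities, and no outside result is used.
\item The same argument yields \cite[Corollary 3.1]{cheng} on fully
renewable supply and \cite[Theorem 3.2]{cheng} on prediction errors,
again under their original conditions.
\end{itemize}

The auxiliary Propositions 3.1 and 3.2 of \cite{cheng}, which concern
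more general affine prices, are not needed and are not reproved.

Section \ref{sec2} recalls the model, and Section \ref{sec3} states the
results. Section \ref{sec4} contains the proofs, and Section \ref{sec5}
concludes.

\section{Problem Formulation and Assumptions}\label{sec2}

We use the model and notation of \cite{cheng}. There are $T$ time slots,
and sums over $t$ run from $1$ to $T$.

\emph{Demand side}: Each flexible user $i\in\N:=\{1,\ldots,n\}$ needs a
total amount $g_i>0$ and can draw at most $\nu_i^{\max}\ge g_i/T$ per
slot. Its strategy $\bm{\nu}_i$ lies in the convex set
\[
\Omega_i:=\Big\{\bm{\nu}_i\in[0,\nu_i^{\max}]^T:\ \sum_t\nu_i(t)=g_i\Big\}.
\]
A \emph{profile} is an element $\bm{\nu}$ of
$\Omega_1\times\cdots\times\Omega_n$. Put
$\nu_{\N}(t):=\sum_i\nu_i(t)$ and $g_{\N}:=\sum_i g_i$. The regular
users consume a given amount $r(t)$.

\emph{Supply side}: The uncontrollable generation $w(t)$ is given. The
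controllable supply balances the grid, so
\[
c(t)=\nu_{\N}(t)+r(t)-w(t).
\]
Its time average is the same for every profile, namely
\begin{equation}\label{cbar}
\bar c=\frac{g_{\N}}{T}+\frac1T\sum_t[r(t)-w(t)].
\end{equation}

\emph{Service side}: The utility company is the leader. It announces a
price rule $\bm{\pi}$, in which $\pi(t)$ is a function of the load
$\nu_{\N}(t)$. The leader and the users then face the problems
\begin{align}
\min_{\bm{\pi}}\ u^l(\bm{\pi},\bm{\nu})
 &:=\frac1T\sum_t[c(t)-\bar c]^2,\label{leader}\\
\min_{\bm{\nu}_i\in\Omega_i}\ u_i^f(\bm{\pi},\bm{\nu})
 &:=\sum_t\pi(t)\nu_i(t),\quad i\in\N.\label{followers}
\end{align}
We call $u_i^f$ the \emph{bill} of user $i$.

\section{Analysis of Stackelberg Game Model}\label{sec3}

\subsection{Stackelberg Equilibrium}

Fix $\bm{\pi}$. A profile is a \emph{Nash equilibrium} of
\eqref{followers} if no user can lower its bill by changing only its own
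strategy. It is \emph{strict} if every such change raises that user's
bill. A \emph{Stackelberg equilibrium} (SE) consists of a price rule and
the users' Nash equilibrium under it, where the rule minimizes the
resulting cost $u^l$. An SE is \emph{perfect} if this cost is zero. As
in \cite{cheng}, all strategies are pure.

\subsection{Main Results}

We begin with a price that steers the users to a target load $\bm{q}$.

\begin{proposition}\label{prop}
Suppose that $\sum_t q(t)=g_{\N}$ and
\begin{equation}\label{qcond}
0<q(t)\le g_{\N}\min_{i\in\N}\frac{\nu_i^{\max}}{g_i},
\quad 1\le t\le T.
\end{equation}
Let $\pi(t)=\alpha+\beta\,\nu_{\N}(t)/q(t)$, where $\alpha\in\mathbb{R}$
and $\beta>0$. Then the proportional shares
\[
\bm{\nu}_i^q:=\frac{g_i}{g_{\N}}\,\bm{q},\quad i\in\N,
\]
form a strict Nash equilibrium of \eqref{followers}, and there is no
other Nash equilibrium.
\end{proposition}

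The target that makes $c(t)$ constant is
\begin{equation}\label{target}
\widetilde w^*(t):=w(t)-r(t)+\bar c .
\end{equation}
The price, the strategies and the condition of \cite{cheng} are
\begin{gather}
\pi^*(t):=1+\frac1n+\frac{\nu_{\N}(t)}{\widetilde w^*(t)},\qquad
\nu_i^*(t):=\frac{g_i}{g_{\N}}\widetilde w^*(t),\label{star}\\
0<\widetilde w^*(t)\le g_{\N}\min_{i\in\N}\frac{\nu_i^{\max}}{g_i},
\quad 1\le t\le T.\label{cond}
\end{gather}

\begin{theorem}[{\cite[Theorem 3.1]{cheng}}]\label{thm1}
Assume \eqref{cond}. Then\\
i) under $\bm{\pi}^*$, the profile $\bm{\nu}^*$ is the only Nash
equilibrium of \eqref{followers}, and it is strict;\\
ii) $(\bm{\pi}^*,\bm{\nu}^*)$ is a perfect SE of
\eqref{leader}--\eqref{followers}.
\end{theorem}

\begin{corollary}[{\cite[Corollary 3.1]{cheng}}]\label{cor}
Assume that $\sum_t[w(t)-r(t)]=g_{\N}$ and that $q=w-r$ satisfies
\eqref{qcond}. Then \eqref{star} with $\widetilde w^*=w-r$ is a perfect
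SE, and $c(t)=0$ for all $t$.
\end{corollary}

Now suppose that the leader replaces $\frac1T\sum_t[r(t)-w(t)]$ by a
prediction $b$. Write
\begin{align*}
\delta&:=b-\frac1T\sum_t[r(t)-w(t)],\\
\widehat w(t)&:=w(t)-r(t)+\frac{g_{\N}}{T}+b,
\end{align*}
and let $\mathrm{Var}$ denote the variance over the $T$ slots.

\begin{theorem}[{\cite[Theorem 3.2]{cheng}}]\label{thm2}
Assume that
\begin{equation}\label{cond2}
0<\widehat w(t)\le(g_{\N}+T\delta)\min_{i\in\N}\frac{\nu_i^{\max}}{g_i},
\quad 1\le t\le T.
\end{equation}
Under the price $\pi_0(t):=1+\frac1n+\nu_{\N}(t)/\widehat w(t)$, the
profile $\sigma_i(t):=g_i\widehat w(t)/(g_{\N}+T\delta)$ is the only
Nash equilibrium of \eqref{followers}. It is strict, and
\[
u^l(\bm{\pi}_0,\bm{\sigma})
=\Big(\frac{T\delta}{g_{\N}+T\delta}\Big)^2\mathrm{Var}(w-r).
\]
\end{theorem}

\section{Proofs of Main Results}\label{sec4}

\subsection{Proof of Proposition \ref{prop}}

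The hypotheses on $\bm{q}$ give $\bm{\nu}_i^q\in\Omega_i$. Put
$p:=\alpha+\beta$. For any profile, let $e(t):=\nu_{\N}(t)-q(t)$. Then
$\sum_t e(t)=0$ and $\pi(t)=p+\beta e(t)/q(t)$, so
\begin{equation}\label{bill}
u_i^f=p\,g_i+\beta\sum_t e(t)\,\frac{\nu_i(t)}{q(t)}.
\end{equation}
If $\bm{\nu}_i=\bm{\nu}_i^q$, the ratio $\nu_i(t)/q(t)$ does not depend
on $t$, and the sum vanishes. Hence, whatever the other users do,
\begin{equation}\label{A}
\bm{\nu}_i=\bm{\nu}_i^q\quad\Longrightarrow\quad u_i^f=p\,g_i .
\end{equation}
Adding \eqref{bill} over $i$ and using $\nu_{\N}=q+e$ gives
\begin{equation}\label{B}
\sum_i u_i^f=p\,g_{\N}+\beta\sum_t\frac{e(t)^2}{q(t)}.
\end{equation}

\emph{Strict equilibrium.} Let user $i$ alone deviate from
$\bm{\nu}^q$, so that $\bm{e}=\bm{\nu}_i-\bm{\nu}_i^q\ne\bm{0}$. The
total bill rises by \eqref{B}, and the other bills do not change by
\eqref{A}. Thus the bill of user $i$ rises.

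\emph{Uniqueness.} Let $\bm{\nu}$ be a Nash equilibrium. Each user could
switch to $\bm{\nu}_i^q$, so $u_i^f\le p\,g_i$ by \eqref{A}. The bills
add up to at least $p\,g_{\N}$ by \eqref{B}, so $u_i^f=p\,g_i$ for every
$i$. Hence, with the other strategies fixed, $\bm{\nu}_i$ and
$\bm{\nu}_i^q$ cost user $i$ the same amount. Its bill is
$\beta\sum_t\nu_i(t)^2/q(t)$ plus a linear function of $\bm{\nu}_i$, and
is therefore strictly convex. If $\bm{\nu}_i\ne\bm{\nu}_i^q$, their
midpoint would lie in $\Omega_i$ and cost strictly less, a
contradiction. So $\bm{\nu}=\bm{\nu}^q$. \qed

\subsection{Proofs of Theorem \ref{thm1}, Corollary \ref{cor} and
Theorem \ref{thm2}}

\emph{Proof of Theorem \ref{thm1}:}
By \eqref{cbar} and \eqref{target}, $\sum_t\widetilde w^*(t)=g_{\N}$.
Part i) is Proposition \ref{prop} with $q=\widetilde w^*$,
$\alpha=1+1/n$ and $\beta=1$. At $\bm{\nu}^*$ we have
$\nu_{\N}=\widetilde w^*$, so $c(t)\equiv\bar c$ and $u^l=0$. Since
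$u^l$ is never negative, no price rule does better, which proves ii).
\qed

\vskip 2mm

\emph{Proof of Corollary \ref{cor}:}
Here $\bar c=0$ by \eqref{cbar}. Thus $\widetilde w^*=w-r$, condition
\eqref{cond} holds, and Theorem \ref{thm1} gives a perfect SE with
$c(t)\equiv\bar c=0$. \qed

\vskip 2mm

\emph{Proof of Theorem \ref{thm2}:}
We have $\sum_t\widehat w(t)=g_{\N}+T\delta$, which is positive by
\eqref{cond2}. Take
\[
\alpha=1+\frac1n,\qquad \beta=\frac{g_{\N}}{g_{\N}+T\delta},\qquad
q=\beta\widehat w .
\]
Then $\sum_t q(t)=g_{\N}$, and \eqref{cond2} becomes \eqref{qcond}. The
price in Proposition \ref{prop} is $\bm{\pi}_0$, and
$\bm{\nu}^q=\bm{\sigma}$, which proves the claims about the equilibrium.
At $\bm{\sigma}$,
\[
c=\beta\widehat w+r-w=(\beta-1)(w-r)+\text{constant}.
\]
Taking variances and using $1-\beta=T\delta/(g_{\N}+T\delta)$ gives the
formula for $u^l$. \qed

\begin{remark}
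The potential method of \cite{jacquot1} would prove part i) of Theorem
\ref{thm1} in three steps. One constructs the function
\[
\Phi=\sum_t\frac{\nu_{\N}(t)^2+\sum_i\nu_i(t)^2}{2\widetilde w^*(t)}
\]
and checks that it is a strictly convex potential. One then shows, by
adding the users' first-order inequalities, that every Nash equilibrium
minimizes $\Phi$ jointly in all strategies (see \cite{neyman}). Finally,
one solves this minimization problem. The proof above needs none of
these steps. It evaluates the bills themselves, and for uniqueness it
tests only two deviations per user: the proportional share and a
midpoint.
\end{remark}

\begin{remark}
The two identities also show how stable the equilibrium is. Assume
\eqref{cond} and use the price $\bm{\pi}^*$, so that $p=2+1/n$ and
$e(t)=c(t)-\bar c$. If a group of users leaves $\bm{\nu}^*$, the
outsiders' bills stay fixed by \eqref{A}, so the group's combined bill
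cannot fall by \eqref{B}. Next, consider any profile at which no user
can save more than $\varepsilon$ by deviating alone. Then
$u_i^f\le p\,g_i+\varepsilon$ by \eqref{A}, and \eqref{B} gives
$\sum_t e(t)^2/\widetilde w^*(t)\le n\varepsilon$. Therefore
$u^l\le\frac{n\varepsilon}{T}\max_t\widetilde w^*(t)$.
\end{remark}

\section{Conclusion}\label{sec5}

Under the positivity and capacity condition \eqref{cond}, the price of
\cite{cheng} lets each user secure the unit price $2+1/n$ on its own,
while the users together can never pay less than this per unit. These
two facts and the uniqueness of best responses prove the pricing
theorem.

The argument needs a positive target whose proportional shares are
feasible. It does not address the case in which \eqref{cond} fails,
which \cite{cheng} treats numerically. It would be interesting to know
whether a similar guarantee exists in that case, or when renewable
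generation is random.

\end{document}
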